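# Variational Bayes Solution of Nonlinear Neural Networks and its Overfitting Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear neural networks, the variational Bayes (VB) approach acts as a James-Stein type shrinkage. The generalization coefficient of a redundant hidden unit then stays bounded as the input dimension $M$ grows, whereas that of the maximum likelihood (ML) estimation is of order $M$. We ask how much of the ML overfitting returns when the activation function is nonlinear. For one normalized hidden unit trained on pure noise, the answer depends on the Hermite rank of the activation and on the number of outputs. For rank at most one, the VB coefficient has an explicit finite limit. For the quadratic activation, it is $M^{5/16+o(1)}$ with one output and $M^{1/3+o(1)}$ with two or more. For rank three or higher, it is of order $\sqrt M$ with one output and of order $M$ with two or more. We also prove that, with one output, it never exceeds a universal constant times the square root of the ML coefficient. In all these cases the Bayes coefficient is independent of $M$, and the VB and the Bayes free energies differ by $O(\log M)$.

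## 1 Introduction

A network with a redundant hidden unit is unidentifiable, and its generalization error is not determined by the number of parameters. The ML estimation turns the spare unit toward the direction that best imitates the noise, so its error grows with the range of available directions [Fukumizu, 1999; Amari *et al.*, 2006]. The Bayes estimation averages over those directions and does not pay for them [Watanabe, 2001; Watanabe and Amari, 2003].

The VB approach replaces the posterior by a distribution under which the layers are independent. Nakajima and Watanabe [2007] solved it for linear networks and found both an ML type selection of directions and a Bayesian shrinkage. They expected nonlinearity to strengthen the selection. Their solution was later made exact in matrix factorization [Nakajima *et al.*, 2013], and VB free energies are known in other models [Watanabe and Watanabe, 2006]. To our knowledge, however, the VB generalization coefficient has not been evaluated for a nonlinear redundant unit. Wei and Lau [2023] describe its relation to the free energy as open for most models.

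A separate literature studies likelihood ratios of spiked matrix and tensor models, which are partition functions of spherical spin glasses. It gives their fluctuations away from the critical signal strength [Baik and Lee, 2016; Johnstone and Onatski, 2020], their behavior at prescribed nearly critical strengths [Nguyen and Sosoe, 2018; Johnstone *et al.*, 2021], and the threshold for tensors [Jagannath *et al.*, 2020]. We will see that the VB approach maximizes such a likelihood ratio over the signal vector. What we need is thus the behavior at a random maximizer, including rare events.

In this paper, we determine which power of $M$ the VB approach inherits from the ML estimation. Our results are the following.

1. With one output, the VB coefficient is at most a constant times the geometric mean of the Bayes and the ML coefficients, for any activation and any prior on the input weights. The order of this bound is attained.

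2. A second output destroys this bound. The VB approach can then overfit at the full ML order.

3. The nonlinearity of $\tanh$ costs nothing for large $M$. The coefficient has the same limit as in the linear network.

4. The quadratic activation is an intermediate case, with exponents $5/16$ and $1/3$.

5. The free energy coefficient is the same in all these cases and equals the Bayes one.

Sections 2 and 3 define the model and the learning methods. Section 4 gives the VB solution, and Section 5 its generalization properties, which are tabulated in Section 6. Sections 7 and 8 contain discussion and conclusions. The longer proofs are in the appendices.

## 2 Nonlinear Neural Networks

Let the input $x\in\mathbb R^M$ be standard normal, and let $y\in\mathbb R^N$ be the output. We consider
$$p(y|x,a,v)=\mathcal N_N\big(y;\,v\,\psi(a\cdot x),\,I_N\big),\qquad a\in\mathbb S^{M-1},\quad v\in\mathbb R^N .$$
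The true distribution is $q(y|x)=\mathcal N_N(y;0,I_N)$, so the hidden unit is redundant. The activation $\psi$ is nonconstant and locally Lipschitz, with a polynomially bounded derivative. We normalize it so that the functions $u_a(x)=\psi(a\cdot x)$ are unit vectors of $L^2(q(x))$.

If $c_j$ are the coefficients of $\psi$ in the orthonormal Hermite basis, then
$$\langle u_a,u_{a'}\rangle=\kappa(R)=\sum_{j\ge0}c_j^2R^j,\qquad R=a\cdot a',\qquad \kappa(1)=1 .$$
We call $k=\min\{j\ge0:c_j\ne0\}$ the Hermite rank. Every monotone activation has $k\le1$. For example, ReLU has $k=0$ and $\tanh$ has $k=1$.

## 3 Learning Methods

### 3.1 Bayes Estimation and Variational Bayes Approach

The prior is $\phi(da)\,\mathcal N_N(v;0,\sigma_0^2I_N)\,dv$, where $\phi$ is a probability measure on the sphere. Given $n$ samples, put $b=\sqrt n\,v$. The log-likelihood ratio against $q$ is
$$\ell_n(a,b)=b\cdot\xi_n(a)-\tfrac12|b|^2Q_n(a),\qquad \xi_n(a)=\frac1{\sqrt n}\sum_i y_iu_a(x_i),\quad Q_n(a)=\frac1n\sum_iu_a(x_i)^2 .$$
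We write $r(f)=\int f\,dr$. The Bayes posterior minimizes
$$\mathrm{KL}(r\,\|\,\text{prior})-r(\ell_n)\tag{1}$$
over all distributions $r$. The VB posterior is a global minimizer over the products $r(da)\,r(db)$, with no other restriction. The expected minimum values are the normalized free energies $F(n)$ and $\tilde F(n)$.

Each method predicts by averaging the model over its posterior. The generalization errors $G(n)$ and $\tilde G(n)$ are the expected divergences $\mathrm{KL}(q\,\|\,\text{predictive})$. The generalization coefficients are $\lambda=\lim nG(n)$ and $\tilde\lambda=\lim n\tilde G(n)$.

### 3.2 Maximum Likelihood Estimation

Let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent centered Gaussian fields on the sphere with covariance $\kappa(R)$, and put $S=\max_a|\xi(a)|$. Then $\xi_n$ converges in law to $\xi$ (Appendix A), and $2n$ times the KL error of the ML estimator converges in law to $S^2$. We define
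$$2\lambda_{\rm ML}=ES^2 .$$
For fixed $\psi$ and $N$, both $(ES)^2$ and $ES^2$ are of order $M$. The upper bound follows from Dudley's inequality, since $\|u_a-u_{a'}\|\le C|a-a'|$. The lower bound follows from Sudakov's inequality, applied to $e^{cM}$ points with pairwise $|R|\le1/2$.

## 4 Theoretical Analysis

For $b\in\mathbb R^N$, define
$$L_b(a)=e^{b\cdot\xi(a)-|b|^2/2},\qquad \Lambda(b)=\int L_b\,d\phi,\qquad \mu_b=\frac{L_b\,\phi}{\Lambda(b)},$$
$$m_b=\int u_a\,\mu_b(da),\qquad \mathcal G(b)=|b|^2\|m_b\|^2 .$$
Let $\hat b$ maximize $\Lambda$. Since $\Lambda(0)=1$ and $\nabla\log\Lambda(b)=\mu_b(\xi)-b$, we have
$$\Lambda(\hat b)\ge1,\qquad \mathcal G(\hat b)\le|\hat b|^2\le S^2 .\tag{2}$$

**Theorem 1** *For any $\phi$, the value $\mathcal G(\hat b)$ is almost surely the same for all maximizers, and*
$$2\tilde\lambda=E\,\mathcal G(\hat b),\qquad \tilde F(n)=\tfrac N2\log(n\sigma_0^2)-E\log\Lambda(\hat b)+o(1).$$
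*In the Bayes estimation,*
$$2\lambda=N,\qquad F(n)=\tfrac N2\log(n\sigma_0^2)-E\log\int\frac{\Lambda(b)\,db}{(2\pi)^{N/2}}+o(1).$$

(The proof is given in Appendix A.)

The Bayes part is essentially known [Watanabe and Amari, 2003; Amari *et al.*, 2006] and is included for comparison.

## 5 Generalization Properties

### 5.1 Free Energy

**Theorem 2** *There is a constant $C$, depending only on $\psi$ and $N$, such that*
$$0\le\lim_{n\to\infty}\big(\tilde F(n)-F(n)\big)\le\tfrac N2\log M+C .$$

(Proof) The function $\Lambda$ is a positive mixture of unit normal densities centered in the ball of radius $S$. At least half of its integral therefore lies in $|b|\le S+\sqrt{2N}$. Hence $\int\Lambda\le C(S+\sqrt{2N})^N\Lambda(\hat b)$. Apply Theorem 1 and Jensen's inequality. (Q.E.D.)

### 5.2 Generalization Error with One Output

**Theorem 3** *If $N=1$, then for every $M$, $\psi$ and $\phi$,*
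$$2\tilde\lambda\le16\sqrt{2\lambda_{\rm ML}} .$$

(Proof) We bound a maximum by two square functions, a device from Littlewood-Paley theory [Stein, 1970]. Write $\xi(a)=\sum_jZ_j\langle u_a,e_j\rangle$, with an orthonormal basis $e_j$ and independent standard normal $Z_j$. In this proof, $\nabla$ is the gradient in $Z$, and a prime is the derivative in $b$.

The operator $\mathcal A=Z\cdot\nabla-\Delta$ satisfies $E[f\mathcal Ag]=E\langle\nabla f,\nabla g\rangle$ and $\mathcal AL_b=bL_b'$. Put
$$H=1+\Lambda,\qquad U=bH',\qquad w=U/H,\qquad D=\nabla\log H .$$
Then $bH'=\mathcal AH$, $bU'=\mathcal AU$ and $\nabla w=bD'$. All these quantities have moments of every order, because $S$ has Gaussian tails. Integration by parts gives
$$b\frac d{db}E\log H=-E\|D\|^2,\qquad b\frac d{db}E\frac{U^2}H=E[2w\,\mathcal AU-w^2\mathcal AH]=2E\big[H\|\nabla w\|^2\big].$$
The function $E\log H$ starts at $\log2$ and stays nonnegative. By the Cauchy-Schwarz inequality,
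$$E[U^2/H]\le b^2E\int(\xi-b)^2L_b\,d\phi=b^2 .$$
Hence, for every $\rho>0$,
$$\int_0^\rho E\|D\|^2\frac{db}b\le\log2,\qquad\int_0^\rho b\,E\|D'\|^2db\le\frac{\rho^2}2 .$$
As $D(0)=0$, it follows that
$$E\max_{0\le b\le\rho}\|D\|^2\le2E\int_0^\rho\|D\|\,\|D'\|\,db\le\rho\sqrt{2\log2}.$$
The same bound holds on $[-\rho,0]$.

Now $D=b\,m_b\Lambda/(1+\Lambda)$, so Eq.(2) gives $\mathcal G(\hat b)\le4\|D(\hat b)\|^2$. With $s^2=ES^2$ and $\rho=\sqrt2\,s$, we obtain
$$E\,\mathcal G(\hat b)\le16\sqrt{\log2}\;s+E[S^2;\,S^2>2s^2].$$
The last term is at most $2E(S^2-s^2)_+=E|S^2-s^2|$. This is at most $2s$ by the Gaussian Poincaré inequality, since $S$ is 1-Lipschitz in $Z$. Finally, $16\sqrt{\log2}+2<16$. (Q.E.D.)

### 5.3 Generalization Error in the Large Scale Limit

In the next three theorems, $\phi$ is uniform, $\psi$ and $N$ are fixed, and $M\to\infty$.

**Theorem 4** *If $k=0$, then $2\tilde\lambda\to N$. If $k=1$, then*
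$$2\tilde\lambda\to\gamma_N=E\big[\lambda_{\max}(A)_+^2\big].$$
*Here $A$ is a symmetric $N\times N$ matrix with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it. In particular, $\gamma_1=1$.*

(The proof is given in Appendix C.)

**Theorem 5** *If $\psi(t)=(t^2-1)/\sqrt2$, then*
$$2\tilde\lambda=\begin{cases}M^{5/16+o(1)}&(N=1),\\ M^{1/3+o(1)}&(N\ge2).\end{cases}$$

(The proof is given in Appendix D.)

**Theorem 6** *If $k\ge3$, then there are constants $c,C>0$ such that, for large $M$,*
$$c\sqrt M\le2\tilde\lambda\le C\sqrt M\quad(N=1),\qquad cM\le2\tilde\lambda\le CM\quad(N\ge2).$$

(The proof is given in Appendix E.)

## 6 Theoretical Values

The table shows twice the generalization coefficients for large $M$.

| Activation | Bayes | VB, $N=1$ | VB, $N\ge2$ | ML |
|---|---|---|---|---|
| $k=0$ (ReLU) | $N$ | $1$ | $N$ | $\asymp M$ |
| $k=1$ (linear, $\tanh$) | $N$ | $1$ | $\gamma_N$ | $\asymp M$ |
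| $(t^2-1)/\sqrt2$ | $N$ | $M^{5/16+o(1)}$ | $M^{1/3+o(1)}$ | $\asymp M$ |
| $k\ge3$ | $N$ | $\asymp\sqrt M$ | $\asymp M$ | $\asymp M$ |

For one redundant linear unit with a normal prior and $M\ge N$, Theorem 3 of Nakajima and Watanabe [2007] gives $2\tilde\lambda=E[(w-M)_+^2/w]$. Here $w$ is the largest eigenvalue of an $N$-dimensional Wishart matrix with $M$ degrees of freedom. This also tends to $\gamma_N$. Thus the increase of the error that they expected from nonlinearity vanishes in the limit for $\tanh$, and is unbounded in the last two rows.

## 7 Discussion

### 7.1 Relation to Subspace Bayes Approach

The function $\Lambda(b)$ is the limiting marginal likelihood when the output weights are treated as hyperparameters. Its maximization is the subspace Bayes approach [Nakajima and Watanabe, 2006]. Theorem 1 therefore extends the agreement of the two approaches from linear units to normalized nonlinear ones.

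### 7.2 Features of VB Approach

The following is an informal reading of the proofs. The measure $\mu_b$ is the Gibbs measure of a spherical spin glass whose inverse temperature is proportional to $|b|$. The Bayes estimation integrates over the temperature, and the VB approach optimizes it.

For $k\le1$, $\Lambda$ becomes small long before the glass transition, so the optimum stays at a high temperature. In Theorems 5 and 6, the dominant error comes from samples whose optimum is near the transition. For $k\ge3$, one direction of $b$ produces a peak of $\Lambda$ with probability of order $M^{-1/2}$, and such a peak costs an error of order $M$. Two outputs offer about $\sqrt M$ distinguishable directions, which is just enough to find a peak with constant probability.

Spurious solutions of mean field methods at a given signal strength are known [Ghorbani *et al.*, 2019]. They arise from factorizing high dimensional variables. Here the distribution of $a$ is unrestricted, and only $N$ coordinates are separated from it.

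## 8 Conclusions and Future Work

We have determined how the VB generalization coefficient of a redundant unit grows with the input dimension. A second output can raise it from the square root of the ML order to the ML order itself, while the free energy stays within $O(\log M)$ of the Bayes one.

The results concern one hidden unit with normalized weights, the zero true function, the global VB optimum, and the limit $n\to\infty$ taken before $M\to\infty$. We have not determined the exponents for nonquadratic activations of rank two. That case and networks with several units remain open.

## A Proof of Theorem 1

By the Marcinkiewicz-Zygmund inequality, the increments of $\xi_n$ and $\sqrt n(Q_n-1)$ have $L^p$ norms $O(|a-a'|)$ for every $p$, uniformly in $n$. Kolmogorov's criterion shows that both processes are tight and that their suprema have bounded moments of all orders. By the central limit theorem and Skorokhod's representation, we may assume that $\xi_n\to\xi$ and $Q_n\to1$ uniformly, almost surely.

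*Variational condition.* Given $r(da)$, put $\rho=r(Q_n)+(n\sigma_0^2)^{-1}$. The optimal $r(db)$ is normal with mean $\bar b=r(\xi_n)/\rho$ and covariance $I_N/\rho$. Eq.(1) becomes
$$\tfrac N2\log(n\sigma_0^2)+\tfrac N2\log\rho+\mathrm{KL}(r\|\phi)-\frac{|r(\xi_n)|^2}{2\rho}.$$
A minimizer exists by lower semicontinuity. Optimality in the first factor gives
$$r(da)\propto\exp\big(\bar b\cdot\xi_n-\tfrac12(|\bar b|^2+N/\rho)Q_n\big)\phi(da).$$
Apart from its first term, the functional converges uniformly in $r$ to $\mathrm{KL}(r\|\phi)-|r(\xi)|^2/2$. Since $|z|^2/2=\max_b(b\cdot z-|b|^2/2)$, the Gibbs variational principle shows that the minimum of this limit is $-\log\Lambda(\hat b)$.

Along any subsequence on which $\bar b\to b$, the density of $r$ converges uniformly to that of $\mu_b$, and $b=\mu_b(\xi)$. The limiting value is then $-\log\Lambda(b)$, so $b$ maximizes $\Lambda$.

*Uniqueness.* The maximum of $\log\Lambda$ is convex in each standard normal coordinate of $\xi$, so its partial derivatives exist almost surely. For every maximizer, the coordinates of $\hat b\otimes m_{\hat b}$ are subgradients. Hence this tensor is almost surely unique.

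*Prediction.* Let $\chi(t)=t-1-\log t$. For either method, $n$ times the KL error is $\int n\chi(r(J))\,dq$, where
$$J=\exp\big(n^{-1/2}u_a(x)\,b\cdot y-|b|^2u_a(x)^2/2n\big).$$
In both posteriors, $b$ given $a$ is normal. Along the subsequences above, its parameters and the density of $a$ converge uniformly. Call the limit $r_\infty$. The integrand tends pointwise to $\frac12(r_\infty(u_ab)\cdot y)^2$.

By convexity, the integrand is dominated by $n\,r(\chi(J))$, whose integral is $r(|b|^2)/2$. This majorant converges pointwise to a function with integral $r_\infty(|b|^2)/2$. The generalized dominated convergence theorem gives the limit $\frac12\|r_\infty(u_ab)\|^2$. In the VB approach, this is $\mathcal G(\hat b)/2$.

*Expectations.* On $\{\sup|Q_n-1|\le1/2\}$, both $r(|b|^2)$ and the free energy minus $\frac N2\log(n\sigma_0^2)$ are $O(1+\sup|\xi_n|^2)$. The complement has probability smaller than any power of $n$, and there the posterior precision of $b$ is still at least $(n\sigma_0^2)^{-1}$. This gives uniform integrability, and hence the formulas for $\tilde\lambda$ and $\tilde F$ and the existence of $\lambda$.

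Integrating over $b$ gives the formula for $F$. Finally, $G(n)=F(n+1)-F(n)$ forces $\lambda=N/2$. (Q.E.D.)

## B Common Tools

From now on $\phi$ is uniform, and $c,C$ are positive constants independent of $M$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(M^{-D})$ for every $D$. By Eq.(2), such a complement contributes $o(1)$ to $\tilde\lambda$.

*Nets.* Fix $T=C_0\sqrt M\ge2ES$ with $C_0\ge1$. By Gaussian concentration, $S\le T$ w.o.p. On this event, $|\hat b|\le T$, and $\log\Lambda(b)$ and $m_b$ are $2T$-Lipschitz on $|b|\le T$. Their higher derivatives are polynomially bounded. Thus estimates holding w.o.p. at each $b$ extend to the ball through a net of polynomial size.

*A martingale.* Following Comets and Neveu [1995], let $B_\tau(a)$ be a centered Gaussian field with covariance $\min(\tau,\tau')\kappa(R)$, and put
$$X_\tau=\int e^{B_\tau(a)-\tau/2}\phi(da).$$
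Let $\mu_\tau$ and $m_\tau$ be the associated Gibbs measure and mean. At a fixed time, $(X_\tau,\mu_\tau)$ has the law of $(\Lambda(b),\mu_b)$ with $|b|^2=\tau$. By Itô's formula,
$$\log X_\tau=Y_\tau-\tfrac12[Y]_\tau,\qquad d[Y]_\tau=\|m_\tau\|^2d\tau,\tag{3}$$
where $Y$ is a continuous martingale and $[Y]$ is its quadratic variation.

*Interpolation.* Consider two finite families of centered Gaussian fields $\zeta_i$ and $\zeta_i'$, with covariances $K_{ij}\kappa(R)$ and $K'_{ij}\kappa(R)$, where $K_{ii}=K'_{ii}$. Put $L_i=e^{\zeta_i-K_{ii}/2}$ and $\Lambda_i=\int L_i\,d\phi$, and define $\Lambda'_i$ similarly. For $\Psi$ with bounded derivatives up to order two, Gaussian integration by parts gives [Kahane, 1985]
$$E\Psi(\Lambda')-E\Psi(\Lambda)=\frac12\sum_{i\ne j}(K'_{ij}-K_{ij})\int_0^1E_s\Big[\partial_{ij}\Psi\iint\kappa(R)L_i(a)L_j(a')\,d\phi\,d\phi\Big]ds.\tag{4}$$
Here $E_s$ refers to the covariance matrix $(1-s)K+sK'$.

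## C Proof of Theorem 4

Write $\xi=\xi^0+\zeta$ with independent terms, where $\xi^0=c_0z$ if $k=0$, and $\xi^0(a)=c_1Za$ if $k=1$. The vector $z$ and the $N\times M$ matrix $Z$ are standard normal. The kernel $\kappa_*$ of $\zeta$ satisfies $|\kappa_*(R)|\le|R|^{k+1}$.

Put $A_M=(ZZ^t-MI_N)/\sqrt M$. We condition on $\xi^0$ and assume $|z|\le M^{0.01}$ or $\|A_M\|\le M^{0.01}$, which holds w.o.p. Let $\Lambda^0(b)=E[\Lambda(b)|\xi^0]$, let $\mu^0\propto e^{b\cdot\xi^0}\phi$, and let $m^0=\mu^0(u)$. Set $\rho=M^{0.02}$ for $k=0$ and $\rho=M^{0.26}$ for $k=1$.

*The leading field.* For $k=0$, we have $\mu^0=\phi$ and
$$\log\Lambda^0=\tfrac12|z|^2-\tfrac12|c_0b-z|^2,\qquad |b|^2\|m^0\|^2=c_0^2|b|^2+o(1)\quad(|b|\le\rho).\tag{5}$$

For $k=1$, put $h=c_1Z^tb$. We use the classical product
$$\int e^{h\cdot a}d\phi=\prod_i(1+|h|^2/j_i^2)$$
over the positive zeros of the Bessel function $J_{M/2-1}$. These satisfy $j_i\ge M/2-1$, $\sum j_i^{-2}=1/(2M)$ and $\sum j_i^{-4}=1/(2M^2(M+2))$. With $s=c_1^2|b|^2/\sqrt M$ and $e=b/|b|$, expansion of the logarithm gives, for $|b|\le\rho$,
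$$\log\Lambda^0=\tfrac s2\,e^tA_Me-\tfrac{s^2}4+o(1),\qquad c_1^2|b|^2|\mu^0(a)|^2=s^2+o(1).\tag{6}$$
The product also shows that $\log\Lambda^0$ is concave in $|b|^2$ along rays.

In both cases, therefore, $\log\Lambda^0\le-cM^{0.04}$ for $|b|\ge\rho$. Markov's inequality and a net show that $|\hat b|\le\rho$ w.o.p.

*The remainder.* Let $|b|\le\rho$. Under $\mu^0\otimes\mu^0$, the variable $M^{0.48}R$ is uniformly sub-Gaussian. This is clear for $k=0$. For $k=1$, the coordinate of $a$ along $h$ has an $(M-3)$-strongly log-concave density with mode $O(M^{-0.24})$, and the direction of the remaining part is uniform, which gives the claim.

Hence $|b|^2\kappa(R)$ and $|b|^2\kappa_*(R)$ have sub-exponential norms $O(M^{0.04})$ and $O(M^{-0.44})$, respectively. In particular, the second quantity in Eq.(6) equals $|b|^2\|m^0\|^2+o(1)$.

Put $\Xi=e^{b\cdot\zeta-|b|^2\kappa_*(1)/2}-1$, $F_1=\mu^0(\Xi)$ and $F_2=|b|\mu^0(\Xi u)$. Then
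$$\Lambda=\Lambda^0(1+F_1),\qquad |b|m_b=\frac{|b|m^0+F_2}{1+F_1}.$$
Hypercontractivity [Nelson, 1973] states that $\|F\|_p^2\le\sum_d(p-1)^d\|F^{(d)}\|_2^2$ for $p\ge2$, where $F^{(d)}$ are the Wiener chaos components of a Hilbert space valued variable $F$. It gives
$$\|F_1\|_p^2+\|F_2\|_p^2\le\iint(1+|b|^2\kappa)\big(e^{(p-1)|b|^2\kappa_*}-1\big)d\mu^0d\mu^0=O(M^{-0.4}).$$
Thus $F_1,F_2=O(M^{-0.1})$ w.o.p. By a net, uniformly on $|b|\le\rho$,
$$\log\Lambda=\log\Lambda^0+o(1),\qquad\mathcal G=|b|^2\|m^0\|^2+o(1).$$
Maximizing Eqs.(5) and (6) gives $\mathcal G(\hat b)^{1/2}=|z|+o(1)$ or $\lambda_{\max}(A_M)_++o(1)$, respectively, with deterministic error bounds. The theorem follows because $A_M$ converges to $A$ in law with all moments. (Q.E.D.)

## D Proof of Theorem 5

Here $\kappa(R)=R^2$. Put $b=\sqrt{M/2}\,\beta$, and regard $\Lambda$, $m$ and $\mathcal G$ as functions of $\beta$. On the line through a unit vector $e\in\mathbb R^N$, we treat $\beta$ as a scalar. Then
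$$b\cdot\xi(a)=\tfrac{M\beta}2\,a^tWa,\qquad W=\sum_je_jW_j,$$
where the $W_j$ are independent Gaussian orthogonal ensemble matrices with off-diagonal variance $1/M$.

Let $w_1\ge\dots\ge w_M$ be the eigenvalues of $W$, and $\varrho$ the semicircle law on $[-2,2]$. The rigidity theorem [Erdős *et al.*, 2012, Theorems 2.1 and 2.2] states that, w.o.p.,
$$\max_i|w_i|\le2+M^{-2/3+o(1)},\qquad\sup_w\big|\#\{i:w_i\ge w\}-M\varrho[w,\infty)\big|\le M^{o(1)} .\tag{7}$$
By a net, this holds for all $e$ simultaneously.

Fix a small $\delta>0$, and put
$$\epsilon_0=M^{-1/3+\delta},\qquad\beta_0=1-\epsilon_0,\qquad V(\beta)=-\tfrac12\log(1-|\beta|^2),\qquad V_0=V(\beta_0).$$

### D.1 Gibbs Measure

**Lemma 1** *The following hold w.o.p.*

(i) *Uniformly over all lines and $\beta,\beta'\in[-\beta_0,\beta_0]$,*
$$M\langle m_\beta,m_{\beta'}\rangle=\frac{1+o(1)}{1-\beta\beta'} .$$

(ii) *Each shell $\epsilon\le1-|\beta|\le2\epsilon$ in $\mathbb R^N$, with $\epsilon\ge\epsilon_0$, has a deterministic grid of $M^{o(1)}\epsilon^{-(N-1)/2}$ points on which $\log\Lambda$ comes within $C$ of its maximum over the shell.*

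(Proof) Put $g_\beta(w)=(1+\beta^2-\beta w)^{-1}$ and $\epsilon=1-|\beta|$. The Chebyshev expansions give
$$\varrho(g_\beta g_{\beta'})=(1-\beta\beta')^{-1},\qquad\varrho(\log g_\beta)=-\beta^2/2 .$$
By Eq.(7), a sum over the eigenvalues differs from $M$ times the integral by at most $M^{o(1)}$ times the total variation of the summand. Since $M\epsilon_0^3=M^{3\delta}$, we get
$$\begin{aligned}\sum_ig_\beta(w_i)&=M+O(M^{o(1)}|\beta|\epsilon^{-2}),\\ \sum_ig_\beta(w_i)g_{\beta'}(w_i)&=\frac{(1+o(1))M}{1-\beta\beta'},\\ \sum_i\log g_\beta(w_i)&=-\frac{M\beta^2}2+O(M^{o(1)}).\end{aligned}\tag{8}$$

Work in the eigenbasis of $W$. Let $z$ have independent centered normal coordinates with variances $s_i=g_\beta(w_i)/M$. Then $\mu_\beta$ is the law of $z$ given $|z|^2=1$. Let $f_\beta$ be the density of $|z|^2$, and $f_{\beta,i}$ the density after adding an independent $s_i\chi_2^2$ variable. Size biasing gives
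$$p_i:=\mu_\beta(a_i^2)=s_if_{\beta,i}(1)/f_\beta(1).$$
The variance of $|z|^2$ is $\sigma^2=2\sum s_i^2\sim2/(M(1-\beta^2))$. Both $\max s_i$ and $|\sum s_i-1|$ are at most $M^{o(1)}/(M\epsilon^2)=o(\sigma)$.

The standardized characteristic functions are bounded by $\prod(1+4t^2s_i^2/\sigma^2)^{-1/4}\le(1+ct^2)^{-1}$. Fourier inversion therefore shows that $\sigma f_\beta(1)$ and $\sigma f_{\beta,i}(1)$ tend uniformly to $(2\pi)^{-1/2}$. Hence $p_i\sim s_i$. As $\langle m_\beta,m_{\beta'}\rangle=\sum p_i(\beta)p_i(\beta')$, part (i) follows from Eq.(8).

Writing $f_\beta(1)$ as an integral over the sphere gives
$$\log\Lambda=\log\frac{f_\beta(1)}{f_0(1)}+D(\beta),\qquad D(\beta)=\frac12\sum_i\log g_\beta(w_i)+\frac{M\beta^2}4 .$$
The first term is $\frac12\log(1-\beta^2)+o(1)$. For the second,
$$D'(\beta)=\frac{1-\beta^2}{2\beta}\Big(\sum_ig_\beta(w_i)-M\Big)=O(M^{o(1)}/\epsilon).$$
Given $W$, the derivative of $\log\Lambda$ in a direction orthogonal to $e$ is centered normal with variance $M\|m_\beta\|^2/2\le C/\epsilon$. By a net, it is uniformly $O(M^{o(1)}\epsilon^{-1/2})$ w.o.p. These bounds prove (ii). (Q.E.D.)

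**Lemma 2** *W.o.p., the following hold on every line. If $\beta>\beta_0$ and $\Lambda(\beta)\ge1$, then*
$$\beta\le1+3\epsilon_0,\qquad c/\epsilon_0\le\mathcal G(\beta)\le CM^{6\delta}/\epsilon_0 .$$
*Moreover, $(\log\Lambda)'\ge-CM\epsilon_0^2$ on $[\beta_0,1+3\epsilon_0]$.*

(Proof) We have
$$\log\Lambda=\frac{M\beta}2\sum p_iw_i-\frac{M\beta^2}4-\mathrm{KL}(\mu_\beta\|\phi).$$
Multiplying $a$ by an independent $\chi_M$ radius preserves the divergence and turns $\phi$ into the standard normal law. The maximum entropy property of normal laws then gives $\mathrm{KL}(\mu_\beta\|\phi)\ge-\frac12\sum\log(Mp_i)$.

Put $s_i=g_{\beta_0}(w_i)/M$ and $y_i=\beta p_i/(\beta_0s_i)$. Substituting and using Eq.(8), we find
$$2\log\Lambda(\beta)\le M\int_{\beta_0}^\beta\Big(\frac{\epsilon_0^2}{\beta_0}-\frac{(1-t)^2}t\Big)dt-\sum_i(y_i-1-\log y_i)+M^{o(1)} .$$
The integral is at most $(4/3+o(1))\epsilon_0^3$, and is below $-\epsilon_0^3$ for $\beta\ge1+3\epsilon_0$. Thus $\Lambda\ge1$ implies $\beta\le1+3\epsilon_0$ and
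$$\sum_i(y_i-1-\log y_i)\le2M^{3\delta}.$$
Consequently $\max y_i\le CM^{3\delta}$, and at most $2M^{3\delta}$ of the $y_i$ are below $e^{-2}$.

Now $\mathcal G=\frac12M\beta_0^2\sum y_i^2s_i^2$, so the upper bound follows from Eq.(8). By Eq.(7), at least $3M^{3\delta}$ eigenvalues lie within $C\epsilon_0^2$ of $2$. These have $s_i\ge c/(M\epsilon_0^2)$, which gives the lower bound.

For the last claim, recall that $(a_3,\dots,a_M)$ is uniform on the unit ball under $\phi$. Rescaling it by $\sqrt\beta$ shows that $\beta^{M/2-1}e^{M\beta^2/4-M\beta w_2/2}\Lambda(\beta)$ is proportional to
$$\int_0^{2\pi}\!\!\int_{|z|^2\le\beta}\exp\Big\{\frac M2\Big[(w_1-w_2)(\beta-|z|^2)\cos^2\omega-\sum_{i\ge3}(w_2-w_i)z_i^2\Big]\Big\}dz\,d\omega .$$
This is nondecreasing in $\beta$. Hence $(\log\Lambda)'\ge\frac M2(w_2-\beta-1/\beta)$, and Eq.(7) gives $w_2\ge2-\epsilon_0^2$. (Q.E.D.)

### D.2 Upper Bounds

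On a fixed line, realize $e\cdot\xi$ as $B_1$, and apply Itô's formula to $\int e^{bB_\tau-b^2\tau/2}d\phi$ for $0\le\tau\le1$. We obtain $\log\Lambda(\beta)=Y_\beta-\frac12[Y_\beta]$, where $Y_\beta$ now denotes the terminal value of a continuous martingale.

The covariation rate at time $\tau$ is $M\beta\beta'/2$ times the inner product in Lemma 1(i), taken at the parameters $\beta\sqrt\tau$ and $\beta'\sqrt\tau$. It is always $O(M)$. By Fubini's theorem, the times at which the lemma fails have measure at most $M^{-2}$ w.o.p. Thus, for fixed $|\beta|,|\beta'|\le\beta_0$, w.o.p.,
$$[Y_\beta,Y_{\beta'}]=-\tfrac12\log(1-\beta\beta')+o(V_0).\tag{9}$$
Below we omit probabilities that are smaller than every power of $M$. For fixed $s>0$, the exponential martingale gives
$$\Pr(\log\Lambda(\beta)\ge y)\le M^{o(1)}e^{-sy+s(s-1)V(\beta)/2}.\tag{10}$$
For $\beta_0<\beta\le2$, the same argument gives $[Y_\beta]\ge V_0-o(V_0)$. So Eq.(10) remains true for $s=1/2$, with $V_0$ in place of $V(\beta)$.

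For every $N$, Lemmas 1 and 2 give $2\tilde\lambda\le M^{1/3+O(\delta)}$.

Let $N=1$. By Lemma 1(ii) and Eq.(10) with $s=1/2$, the shell at distance $\epsilon$ contains a point with $\Lambda\ge1$ with probability at most $M^{o(1)}\epsilon^{1/16}$. On that shell, $\mathcal G\le C/\epsilon$.

By Lemma 2, a point with $\Lambda\ge1$ beyond $\beta_0$ forces $\Lambda\ge c$ somewhere on a fixed grid of $O(M^{3\delta})$ points. This has probability at most $M^{O(\delta)}\epsilon_0^{1/16}$. Summing over the dyadic shells and the outer region, we get
$$2\tilde\lambda\le M^{O(\delta)}\epsilon_0^{-15/16}=M^{5/16+O(\delta)} .$$

### D.3 Lower Bounds

Call the ball $\{|\beta|<1:V(\beta)\le(1-\delta)V_0\}$ the core. By Lemmas 1 and 2, w.o.p., a maximizer outside the core has $\mathcal G\ge M^{1/3-O(\delta)}$. It remains to bound from below the probability that the maximizer leaves the core.

*One output.* Put $s=1/2+\delta$. By Eq.(9), $Y_{\beta_0}$ is a Brownian motion evaluated at a time $V_0+o(V_0)$. Hence
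$$\Pr(Y_{\beta_0}\ge sV_0)\ge e^{-s^2V_0/2-o(V_0)} .$$
On this event, $\log\Lambda(\beta_0)\ge\delta V_0-o(V_0)$.

For $\beta$ in the core, Eq.(9) gives $[Y_{\beta_0},Y_\beta]\le V(\beta)+o(V_0)$. Put $t=\delta^2/2$ and use the exponential martingale of $sY_{\beta_0}+tY_\beta$. This yields
$$\begin{aligned}&\log\Pr\big(Y_{\beta_0}\ge sV_0,\ \log\Lambda(\beta)\ge(\delta-t)V_0\big)\\&\qquad\le-\tfrac12s^2V_0+t\big(\delta V(\beta)-(\delta-t)V_0\big)+\tfrac12t^2V(\beta)+o(V_0)\\&\qquad\le-\tfrac12(s^2+t^2)V_0+o(V_0).\end{aligned}$$
The grids of Lemma 1(ii) cover the core with $M^{o(1)}$ points. After a union bound, we conclude that $\Lambda(\beta_0)$ exceeds every value in the core with probability at least
$$e^{-s^2V_0/2-o(V_0)}=M^{-1/48-O(\delta)}.$$
Since $1/3-1/48=5/16$, this is the required bound.

*Two or more outputs.* Put $s=\sqrt{2(N-1)}$. The grid in a shell has $M^{o(1)}e^{s^2V(\beta)/2}$ points. By Eq.(10), with probability tending to one,
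$$\max_{\rm core}\log\Lambda\le(s-\tfrac12)(1-\delta)V_0+o(V_0).\tag{11}$$

To exceed this on the sphere $|\beta|=\beta_0$, we compare with a branching process, as is customary for log-correlated fields [Bramson and Zeitouni, 2012]. Fix an integer $J$, and put $\ell=e^{V_0/J}$ and $t_j=1-\ell^{-2j}$, so that $t_J=\beta_0^2$. Let $d=\lfloor\ell/(10N)\rfloor$. Run $B_\tau$ until time $Mt_J/2$. At each time $Mt_j/2$ with $1\le j<J$, split every path into $d^{N-1}$ independent continuations.

Label the leaves by digits $\nu_1,\dots,\nu_{J-1}\in\{0,\dots,d-1\}^{N-1}$. To each leaf, assign the point of norm $\beta_0$ whose first $N-1$ coordinates are $4\sum_j\nu_j\ell^{-j}$ and whose last coordinate is positive. If two labels first differ at digit $j$, their points satisfy $|\beta-\beta'|\ge2\ell^{-j}$, and hence $\beta\cdot\beta'\le t_j$.

Thus the tree has the same variances and larger covariances. Apply Eq.(4) with $\Psi=\prod_ih(\Lambda_i)$, where $h$ decreases smoothly from $1$ to $0$ on $[y,2y]$. Since $\kappa\ge0$,
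$$\Pr\Big(\max_{|\beta|=\beta_0}\Lambda\le y\Big)\le\Pr\Big(\max_{\rm leaves}X\le2y\Big).$$

By Eqs.(3) and (9), w.o.p., $Y$ has quadratic variation $(1+o(1))V_0/J$ along every edge. Given the past, its increments along the children of a vertex are time changes of independent Brownian motions.

At each split, choose the child whose Brownian motion is largest at a deterministic lower bound $(1-o(1))V_0/J$ for these variations. This maximum of $d^{N-1}$ normal variables is $(s+o_p(1))V_0/J$. The rest of the edge contributes $o_p(V_0)$, as does the initial edge. The selected leaf therefore has
$$\log X\ge(s-\tfrac12-s/J)V_0-o_p(V_0).$$
For large $J$, this exceeds the bound in Eq.(11). So the maximizer leaves the core with probability tending to one.

Letting $\delta\to0$ in the upper and lower bounds proves the theorem. (Q.E.D.)

## E Proof of Theorem 6

The upper bounds follow from Theorem 3 and Eq.(2). For the lower bounds, we show first that a high peak of $\Lambda$ has $\mathcal G\ge cM$, and then that high peaks occur often enough.

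Since $k\ge3$, we have $|\kappa(R)|\le|R|^3$. Put $\kappa_0=(4C_0^2)^{-3}$. Call a pair $(a,a')$ *orthogonal* if $|R|\le M^{-0.4}$, *aligned* if $\kappa(R)\ge\kappa_0$, and *exceptional* otherwise. We write $\mu^K$ for the $K$-fold product of $\mu=\mu_b$.

For an exceptional pair, $\kappa(R)\le\kappa_0^{1/3}R^2$, so $|b|^2\kappa(R)\le MR^2/4$ whenever $|b|\le T$. Also $E[L_b(a)L_b(a')]=e^{|b|^2\kappa(R)}$ and $\iint e^{MR^2/3}d\phi\,d\phi\le\sqrt3$. Hence
$$E\big[\Lambda^2\mu^2(\text{exceptional})\big]\le\sqrt3\,e^{-M^{0.2}/12}.\tag{12}$$
If $|b|^2\le M/4$, the same bound holds for aligned pairs. Furthermore, $\|m_b\|^2=\mu^2(\kappa)$ gives
$$\|m_b\|^2\ge\kappa_0\,\mu^2(\text{aligned})-\mu^2(\text{exceptional})-M^{-1.2}.\tag{13}$$

Let $\mathcal E(\xi)$ be any measurable set of pairwise orthogonal $K$-tuples, with $K\le2\log M$. On such tuples, $|b|^2\sum_{i<j}|\kappa(a_i\cdot a_j)|=o(1)$. The Gaussian change of measure formula gives
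$$E\big[\Lambda^K\mu^K(\mathcal E)\big]\le2\sup_{a_1,\dots,a_K}\Pr\Big((a_1,\dots,a_K)\in\mathcal E\big(\xi+b\textstyle\sum_if_i\big)\Big),\tag{14}$$
where $f_i(a)=\kappa(a\cdot a_i)$.

### E.1 Shape of High Peaks

**Lemma 3** *For every $D>0$, there are constants $t,\varepsilon>0$ with the following property. For each $|b|\le T$, outside an event of probability $O(M^{-D})$, the inequality $\Lambda(b)\ge t$ implies $|b|^2>M/4$ and $\|m_b\|^2\ge\varepsilon$.*

(Proof) Take $t=2e^D$ and work on $\{\Lambda\ge t\}$. By Eq.(12), we may assume $\mu^2(\text{exceptional})\le1/M$, and likewise for aligned pairs if $|b|^2\le M/4$. Put $\eta=M^{-1/4}$. Call $a$ *heavy* if the points aligned with it have $\mu$-mass at least $\eta$.

*Case 1: the heavy points have mass at most $1/2$.* This is always the case if $|b|^2\le M/4$. Draw $K=\lceil\log M\rceil$ points from $\mu$ conditioned on not being heavy. Each pair fails to be orthogonal with probability at most $2\eta+4/M$. So the pairwise orthogonal tuples have $\mu^K$-mass at least $2^{-K-1}$. By Eq.(14), this case has probability at most $4(2/t)^K\le4M^{-D}$.

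*Case 2: the heavy points have mass above $1/2$, $|b|^2>M/4$, and $\|m_b\|^2<\varepsilon$.* Now let $K$ be a large constant, and let $\mathcal E$ consist of the pairwise orthogonal tuples of heavy points. If $\varepsilon$ is small in terms of $K$, Eq.(13) gives
$$\mu^K(\mathcal E)\ge2^{-K}-K^2\mu^2(\text{not orthogonal})\ge2^{-K-1}.$$
By Eq.(14), it suffices to prove the following: fixed pairwise orthogonal points $a_1,\dots,a_K$ are all heavy with probability $O(M^{-D})$, after any deterministic continuous shift of the field.

The Gram matrix of the $u_{a_i}$ has norm at most $2$. Hence $f=(f_1,\dots,f_K)$ satisfies $|f|^2\le2$, and the field $b\cdot\xi/|b|$ can be written as $\zeta+\frac12g\cdot f$, with $g\in\mathbb R^K$ standard normal and independent of $\zeta$. Condition on $\zeta$. Let $\bar f(g)$ and $\Gamma(g)$ be the mean and the covariance matrix of $f$ under $\mu$.

The map $g\mapsto g+\bar f(g)$ is the gradient of a strictly convex function, so it is injective. It moves points by at most $\sqrt2$, and its Jacobian matrix is $I+|b|\Gamma/2$. Changing variables gives
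$$E\det\big(I+\tfrac{|b|}2\Gamma\big)\le\int\sup_{|g-y|\le\sqrt2}\mathcal N_K(g;0,I)\,dy=C_K .\tag{15}$$

Suppose that all the $a_i$ are heavy. Let $r$ be the number of eigenvalues of $\Gamma$ above $\eta\kappa_0^2/(4K)$, and let $P$ project onto the span of their eigenvectors and $\bar f$. Then $\mu(|(I-P)f|^2)\le\eta\kappa_0^2/4$.

For each $i$, some point aligned with $a_i$ therefore has $|(I-P)f|\le\kappa_0/2$. At that point, with $e_i$ the $i$-th coordinate vector,
$$\kappa_0/2\le e_i\cdot Pf\le\sqrt2\,|Pe_i| .$$
Summing over $i$ gives $r+1\ge\operatorname{tr}P\ge K\kappa_0^2/8$.

The determinant in Eq.(15) is then at least $c_KM^{(K\kappa_0^2/8-1)/4}$. For large $K$, Markov's inequality gives the required bound. (Q.E.D.)

Apply Lemma 3 with $D=2N+1$ on a $1/M$-net of the ball $|b|\le T$, which has $O(M^{3N/2})$ points. Outside probability $O(1/M)$, the inequality $\Lambda(\hat b)\ge t_*:=2t$ then implies $\mathcal G(\hat b)\ge cM$. Hence
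$$2\tilde\lambda\ge cM\,\Pr(\max\Lambda\ge t_*)-C .\tag{16}$$

### E.2 Frequency of High Peaks

**Lemma 4** *For every constant $t\ge8$, there are constants $c,\Delta>0$ and times $\tau_i=\tau_0+i\Delta$, $0\le i\le I$, such that*
$$M/4\le\tau_0\le T^2,\qquad I^2\Delta\le\tau_0,\qquad\Pr\big(\max_iX_{\tau_i}\ge t\big)\ge c .$$

(Proof) Let $\mathbb Q$ be the law under which $B_\tau(a)=\tau\kappa(a\cdot a_0)+B'_\tau(a)$, where $a_0\sim\phi$ and $B'$ is an independent copy of $B$. On the history up to time $\tau$, it has density $X_\tau$, and $\mu_\tau$ is the posterior of $a_0$.

Thus $m_\tau$ is a bounded continuous $\mathbb Q$-martingale, and $\Omega(\tau)=E_{\mathbb Q}\|m_\tau\|^2$ is continuous and nondecreasing. We have
$$E_{\mathbb Q}\log X_\tau=\frac12\int_0^\tau\Omega,\qquad\operatorname{Var}_{\mathbb Q}\log X_\tau\le\tau .\tag{17}$$
The first identity follows from Eq.(3) and Girsanov's theorem, and is the relation of Guo *et al.* [2005]. The second is the Poincaré inequality given $a_0$, since the conditional law does not depend on $a_0$.

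Let $\hat a$ maximize $B_\tau$. Taking expectations in $B_\tau(\hat a)\ge B_\tau(a_0)$ gives
$$\Omega(\tau)^{1/2}\ge E_{\mathbb Q}\langle u_{\hat a},m_\tau\rangle=E_{\mathbb Q}\,\kappa(\hat a\cdot a_0)\ge1-ES/\sqrt\tau .$$
So $\Omega(T^2)\ge1/4$. For any set of pairs, $E_{\mathbb Q}\mu_\tau^2(\cdot)\le E[X_\tau^2\mu_\tau^2(\cdot)]^{1/2}$. Eq.(12) and its analogue for aligned pairs then give $\Omega(M/4)\to0$. We can therefore choose $\tau_0\in[M/4,T^2]$ with $\Omega(\tau_0)=\kappa_0/4$.

At time $\tau_0$, Eqs.(12) and (13) give $E_{\mathbb Q}\mu^2(\text{orthogonal})\ge3/4-o(1)$, while Eq.(14) gives $E_{\mathbb Q}[X\mu^2(\text{orthogonal})]\le2$. Consequently,
$$\mathbb Q(X_{\tau_0}<2t)\ge\tfrac34-\tfrac1t-o(1)\ge\tfrac12 .$$
At time $\tau'=\tau_0+C_1\sqrt M$, the mean in Eq.(17) is at least $\kappa_0C_1\sqrt M/8$. For a large constant $C_1$, Chebyshev's inequality gives $\mathbb Q(X_{\tau'}>2t)\ge3/4$.

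Thus $X$ hits $2t$ during $[\tau_0,\tau']$ with $\mathbb Q$-probability at least $1/4$. By optional stopping, it does so with original probability at least $1/(8t)$.

Take $\Delta=9C_1^2$ and $I=\lceil C_1\sqrt M/\Delta\rceil$. Since $d[Y]\le d\tau$, after the hit $X$ stays above $t$ for a time $\Delta$ with conditional probability bounded below. This interval contains a grid time. (Q.E.D.)

*One output.* As $I=O(\sqrt M)$, Lemma 4 gives an $i$ with $\Pr(X_{\tau_i}\ge t_*)\ge c/\sqrt M$. Since $X_{\tau_i}$ has the law of $\Lambda(\sqrt{\tau_i})$, Eq.(16) yields $2\tilde\lambda\ge c\sqrt M$.

*Two or more outputs.* Apply Lemma 4 with $t=2t_*$. In a coordinate plane, put
$$b_i=\sqrt{\tau_i}\,(\cos i\omega,\ \sin i\omega),\qquad\omega=\tfrac\pi2\sqrt{\Delta/\tau_0}.$$
These points lie in one quadrant, and $|b_i-b_j|^2\ge(i-j)^2\Delta\ge|\tau_i-\tau_j|$. Hence
$$0\le K_{ij}:=b_i\cdot b_j\le K'_{ij}:=\min(\tau_i,\tau_j)\le CM .$$
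Use Eq.(4) with $\Psi=\exp(-\sum_iz_i^{10})$, where $z_i=(\Lambda_i/t_*-1)_+$. Its mixed derivatives are nonnegative and bounded, so only pairs with $\kappa(R)<0$ contribute negatively. There are two kinds.

On nonorthogonal pairs with $\kappa<0$, we have $E_s[L_iL_j]\le1$. These pairs have $\phi\otimes\phi$-measure $O(e^{-M^{0.2}/3})$, so their total contribution is $o(1)$.

On orthogonal pairs, $|\kappa|\le M^{-1.2}$. By Hölder's inequality,
$$\sum_{i\ne j}\Lambda_i\Lambda_j\,\partial_{ij}\Psi\le100\,\Psi\Big(\sum_i(z_i^9+z_i^{10})\Big)^2\le C(I+1)^{1/5}=O(M^{0.1}).$$
Their contribution is thus $O(M\cdot M^{-1.2}\cdot M^{0.1})=o(1)$.

It follows that $E\Psi(\Lambda)\le E\Psi(X)+o(1)$, and therefore
$$\Pr\big(\max_i\Lambda(b_i)>t_*\big)\ge(1-e^{-1})\Pr\big(\max_iX_{\tau_i}\ge2t_*\big)-o(1)\ge c .$$
Eq.(16) now yields $2\tilde\lambda\ge cM$. (Q.E.D.)
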